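\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\regret}{regret}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

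\title{\bf Online $k$-submodular maximization by reweighted Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soma proved that online $k$-submodular maximization has a polynomial-time algorithm with expected $1/2$-regret $O(nk\sqrt{T})$, and that the factor improves to $\frac{k}{2k-1}$ for monotone functions.
We give a short, elementary proof of both statements, with the smaller bound $3n\sqrt{T\ln k}$ for $k\geq 2$ against an adaptive adversary.
Each element runs Hedge on its $k$ labels, and one explicit vector rescales both the sampling probabilities and the gains.
The proof uses no approachability theory, linear programming, continuous extension, or offline approximation theorem.
\end{abstract}

\section{Introduction}
\emph{Submodular functions} describe diminishing returns when a subset of a ground set $V$ is selected.
Their generalization, the \emph{$k$-submodular functions} of Huber and Kolmogorov~\cite{Huber2012}, applies when each selected element also receives one of $k$ labels.
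The domain is then $(k+1)^V=\{0,1,\dots,k\}^V$, where $0$ stands for ``not selected.''
Exact maximization is intractable, but Iwata, Tanigawa, and Yoshida~\cite{Iwata2016} obtained the approximation factor $1/2$ for nonnegative functions, and $\frac{k}{2k-1}$ for those that are also monotone.

In \emph{online $k$-submodular maximization}, the objective is unknown when the decision is made.
In round $t=1,\dots,T$, a player draws $\bx_t\in(k+1)^V$.
The player then gets a value oracle for a $k$-submodular function $f_t:(k+1)^V\to[0,1]$ chosen by an adversary, and earns $f_t(\bx_t)$.
Performance is measured by the \emph{$\alpha$-regret}
\[
\regret_\alpha=\alpha\max_{\bo\in(k+1)^V}\sum_{t=1}^T f_t(\bo)-\sum_{t=1}^T f_t(\bx_t).
\]
We allow an \emph{adaptive} adversary: $f_t$ may depend on everything that happened in earlier rounds, and hence on the distribution of $\bx_t$, but not on the random draw of round $t$.\footnote{This last restriction is unavoidable. If $V$ is a singleton and $k\geq2$, the indicator of the labels outside $\{0,\bx_t\}$ is monotone and $k$-submodular. These functions pay the player nothing, while some fixed label earns at least $T/2$.}

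\subsection{Our contribution}
Let $n=|V|$. We reprove the two main results of Soma~\cite{Soma2019}, where the bounds are $O(nk\sqrt T)$. For $k\geq2$ we show the following.
\begin{itemize}
\item For general $k$-submodular functions, expected $1/2$-regret at most $3n\sqrt{T\ln k}$ is achievable (Corollary~\ref{cor:half}).
\item For monotone $k$-submodular functions, the same bound is achievable for the expected $\frac{k}{2k-1}$-regret (Theorem~\ref{thm:monotone}).
\end{itemize}
A round takes $O(nk)$ oracle calls, arithmetic operations, and exponentiations.
The case $k=1$ reduces to $k=2$.

The idea is as follows.
Each element runs the Hedge algorithm, which proposes a distribution $\btheta$ on the labels.
If no label has probability above $1/2$, it suffices to sample from $\btheta$ and report the marginal gains to Hedge.
If some label has probability $1/2+\varepsilon$, we multiply \emph{both its probability and its reported gain} by $1-\varepsilon$, and those of every other label by $1+\varepsilon$.
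With the leftover probability $2\varepsilon^2$, the element is not selected.
Checking this rule amounts to expanding two products (Lemma~\ref{lem:half}), and one telescoping sum turns it into a regret bound (Theorem~\ref{thm:main}).
The monotone case needs only a different multiplier.

\subsection{Related work}
Streeter and Golovin~\cite{Streeter2008} introduced the use of one experts algorithm for each step of a greedy method.
Our telescoping sum is the hybrid argument of Buchbinder, Feldman, Naor, and Schwartz~\cite{Buchbinder2015}, in the $k$-submodular form of \cite{Ward2016,Iwata2016,Soma2019}.
For $k=1$, Roughgarden and Wang~\cite{Roughgarden2018} showed that an experts algorithm run on the unmodified marginals gives the factor $1/3$, and they reached $1/2$ with a special two-action learner.
Harvey, Liaw, and Soma~\cite{Harvey2020} reduced the regret for $k=1$ to $O(\sqrt{nT})$.

Soma's proof for general $k$ combines Blackwell's approachability theorem~\cite{Blackwell1956}, its reduction to online linear optimization~\cite{Abernethy2011}, and a linear program for every element and round.
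The hypothesis of Blackwell's theorem is supplied by the offline analysis in~\cite{Iwata2016}, which is a multi-case argument for general functions and uses the weighted AM--GM and H\"older inequalities for monotone ones.
Lemmas~\ref{lem:half} and~\ref{lem:monotone} replace all of these ingredients.
Niazadeh et al.~\cite{Niazadeh2021} developed the approachability method for a wider class of greedy algorithms.

The work closest to ours is that of Aggarwal~\cite{Aggarwal2026}, who already avoids approachability.
Following the linearization framework of Pedramfar and Aggarwal~\cite{Pedramfar2024}, he converts the state of a linear learner into label probabilities and feedback through a \emph{block rule}.
His results cover constraints and give factors above $1/2$ for $k\geq3$, neither of which we attempt.
His proof works with the multilinear extension, builds separate rules for $k=2$ and $k\geq3$, and certifies them through polynomial inequalities.
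Our Definition~\ref{def:reweighting} is essentially a block rule for fully labeled comparators, with diagonal coefficients and no auxiliary terms, so the scheme itself is not new.
What we contribute is a closed-form rule for the factor $1/2$ that serves every $k\geq2$ and can be verified in a few lines, together with the resulting short proof.
Quinn and Aggarwal~\cite{Quinn2026} use linearizations under bandit feedback, including one with the monotone factor $\frac{k}{2k-1}$, and we claim no priority for the formula in Lemma~\ref{lem:monotone}.

\subsection{Organization}
Section~\ref{sec:pre} collects standard facts, with their proofs.
Section~\ref{sec:nonmonotone} gives the reweighting rule, the algorithm, and the $1/2$-regret bound.
Section~\ref{sec:monotone} treats monotone functions.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and take $V=[n]$.
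The set of probability vectors in $\bbR^k$ is $\Delta_k$, the nonnegative orthant is $\bbR^k_+$, and $\be_i$ is the $i$th unit vector.
As in~\cite{Soma2019}, the horizon $T$ is known.
Unless stated otherwise, $k\geq2$.

\subsection{$k$-submodular functions}
For $\bx,\by\in(k+1)^V$, the vector $\bx\sqcap\by$ keeps the entries on which $\bx$ and $\by$ agree and is $0$ elsewhere.
The vector $\bx\sqcup\by$ is $0$ where they have different nonzero entries and is their maximum elsewhere.
A function $f$ is \emph{$k$-submodular} if $f(\bx)+f(\by)\geq f(\bx\sqcup\by)+f(\bx\sqcap\by)$ always holds.
We write $\bx\preceq\by$ if $\by$ agrees with all nonzero entries of $\bx$, and we call $f$ \emph{monotone} if it is nondecreasing in this order.

When $x(j)=0$, put $\Delta_{j,i}f(\bx)=f(\bx+i\be_j)-f(\bx)$.
We call $(\Delta_{j,i}f(\bx))_{i\in[k]}$ a \emph{marginal vector} of $f$.
We use $k$-submodularity only through the next two properties, which in fact characterize it~\cite{Ward2016}.
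\begin{description}
\item[Orthant submodularity.] If $\bx\preceq\by$ and $y(j)=0$, then $\Delta_{j,i}f(\bx)\geq\Delta_{j,i}f(\by)$.
\item[Pairwise monotonicity.] Every marginal vector belongs to
\[
P=\{\ba\in\bbR^k: a(i)+a(i')\geq0\text{ whenever }i\neq i'\}.
\]
\end{description}
They follow by applying the definition to the pairs $(\bx+i\be_j,\by)$ and $(\bx+i\be_j,\bx+i'\be_j)$, respectively.
By the second property, any zero entry can be changed to $1$ or to $2$ without decreasing $f$.
Thus $f$ has a maximizer in $[k]^V$.

\subsection{Hedge and a maximal inequality}
We need two textbook bounds (see~\cite{Cesa2006}).
Both follow from Hoeffding's lemma, which says that $\ln\E e^{\lambda Z}\leq\lambda\E Z+\lambda^2L^2/8$ when $Z$ is confined to an interval of length $L$.

\begin{lemma}[Hedge~\cite{Freund1997}]\label{lem:hedge}
Let $\bg_1,\dots,\bg_T\in[-2,2]^k$, and define $\btheta_t\in\Delta_k$ by $\theta_t(i)\propto\exp(\eta\sum_{s<t}g_s(i))$, where $\eta=\sqrt{\ln k/(2T)}$.
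Then $\sum_t(g_t(i)-\btheta_t^\top\bg_t)\leq2\sqrt{2T\ln k}$ for every $i\in[k]$.
\end{lemma}
\begin{proof}
Let $W_t=\sum_i\exp(\eta\sum_{s\leq t}g_s(i))$.
Hoeffding's lemma gives $\ln(W_t/W_{t-1})\leq\eta\btheta_t^\top\bg_t+2\eta^2$.
Hence $\eta\sum_tg_t(i)\leq\ln W_T\leq\ln k+\eta\sum_t\btheta_t^\top\bg_t+2\eta^2T$.
\end{proof}

The second bound is needed only because the best action in hindsight is random when the adversary is adaptive.

\begin{lemma}\label{lem:max}
Let each of $M_1,\dots,M_N$ $(N\geq2)$ be a sum of $m$ martingale differences, each of which, given the past, lies in an interval of length $2$.
Then $\E\max_rM_r\leq\sqrt{2m\ln N}$.
\end{lemma}
\begin{proof}
By Jensen's inequality and Hoeffding's lemma, $e^{\lambda\E\max_rM_r}\leq\sum_r\E e^{\lambda M_r}\leq Ne^{m\lambda^2/2}$.
Take $\lambda=\sqrt{(2\ln N)/m}$.
\end{proof}

\section{No $1/2$-regret algorithm by reweighting}\label{sec:nonmonotone}
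We first state the condition that the multipliers must satisfy and exhibit a solution. We then derive the regret bound from that condition.

\subsection{Reweighting rule}
\begin{definition}\label{def:reweighting}
Let $A\subseteq\bbR^k$ and $0<c\leq1$.
A \emph{$c$-reweighting for $A$} assigns to each $\btheta\in\Delta_k$ a vector $\bw\in[0,2]^k$ such that the numbers $p(i)=w(i)\theta(i)$ sum to at most $1$ and
\begin{equation}\label{eq:rule}
a(i)-\bp^\top\ba\leq c\,w(i)a(i)\qquad(\ba\in A,\ i\in[k]).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:half}
The following is a $1$-reweighting for $P$.
If all entries of $\btheta$ are at most $1/2$, let $\bw=(1,\dots,1)$.
Otherwise $\theta(m)=1/2+\varepsilon$ with $\varepsilon>0$ for a unique label $m$, and we let
\[
w(m)=1-\varepsilon,\qquad w(i)=1+\varepsilon\quad(i\neq m).
\]
\end{lemma}
\begin{proof}
Call $\bq\in\bbR^k_+$ \emph{balanced} if no entry exceeds the sum of the others.
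A balanced $\bq$ satisfies $\bq^\top\ba\geq0$ for all $\ba\in P$, a fact also used in \cite{Iwata2016,Aggarwal2026}.
Indeed, this is clear when $\ba\geq\bfzero$.
If instead $a(r)<0$, then all other entries of $\ba$ are at least $|a(r)|$, so $\bq^\top\ba\geq|a(r)|\bigl(\sum_{l\neq r}q(l)-q(r)\bigr)\geq0$.

For $c=1$, inequality~\eqref{eq:rule} reads $\bq^\top\ba\geq0$ with $\bq=\bp+(w(i)-1)\be_i$, so we check that this $\bq$ is balanced.
In the first case $\bq=\bp=\btheta$, and we are done.
In the second case,
\[
p(m)=\bigl(\tfrac12+\varepsilon\bigr)(1-\varepsilon)=\tfrac12+\tfrac\varepsilon2-\varepsilon^2,
\qquad
\sum_{l\neq m}p(l)=\bigl(\tfrac12-\varepsilon\bigr)(1+\varepsilon)=\tfrac12-\tfrac\varepsilon2-\varepsilon^2.
\]
These two numbers have sum $1-2\varepsilon^2\leq1$ and difference $\varepsilon$.
Passing from $\bp$ to $\bq$ subtracts $\varepsilon$ from the first (if $i=m$) or adds $\varepsilon$ to the second (if $i\neq m$).
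Either way $q(m)=\sum_{l\neq m}q(l)$, and the summands are nonnegative.
Hence $\bq$ is balanced.
\end{proof}

\subsection{Main algorithm}
Let $\bx_t^{(j)}=(x_t(1),\dots,x_t(j),0,\dots,0)$ denote the $j$th prefix of $\bx_t$.

\begin{algorithm}[ht]
\caption{Reweighted Hedge}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A $c$-reweighting, and a copy $\mathcal H_j$ of Hedge (Lemma~\ref{lem:hedge}) for each $j\in V$.
\FOR{$t=1,\dots,T$}
\FOR{each $j\in V$, independently}
\STATE Let $\btheta_t^{(j)}$ be the current distribution of $\mathcal H_j$, and let $\bw_t^{(j)}$ be its reweighting vector.
\STATE Set $x_t(j)=i$ with probability $w_t^{(j)}(i)\,\theta_t^{(j)}(i)$ for $i\in[k]$, and $x_t(j)=0$ otherwise.
\ENDFOR
\STATE Commit to $\bx_t$ and obtain the oracle for $f_t$.
\FOR{each $j\in V$}
\STATE Give $\mathcal H_j$ the gains $g_t^{(j)}(i)=w_t^{(j)}(i)\,\Delta_{j,i}f_t(\bx_t^{(j-1)})\in[-2,2]$ for $i\in[k]$.
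\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that the marginal vectors of the $k$-submodular functions $f_t$ all lie in $A$.
With a $c$-reweighting for $A$, Algorithm~\ref{alg:main} satisfies
\[
\E\bigl[\regret_{1/(1+c)}\bigr]\leq3n\sqrt{T\ln k}
\]
against an adaptive adversary.
\end{theorem}
\begin{proof}
Fix any $\bo\in[k]^V$, and define
\[
\Phi_t^{(j)}=f_t\bigl(x_t(1),\dots,x_t(j),o(j+1),\dots,o(n)\bigr)+c\,f_t(\bx_t^{(j)})\in[0,2],
\qquad D_t^{(j)}=\Phi_t^{(j-1)}-\Phi_t^{(j)}.
\]
Since $\Phi_t^{(0)}\geq f_t(\bo)$ and $\Phi_t^{(n)}=(1+c)f_t(\bx_t)$, we have
\begin{equation}\label{eq:telescope}
f_t(\bo)-(1+c)f_t(\bx_t)\leq\sum_{j\in V}D_t^{(j)}.
\end{equation}

Let $\E_{t,j}$ denote expectation given the earlier rounds, $f_t$, and $\bx_t^{(j-1)}$.
We drop the indices $t,j$ from $\btheta,\bw,\bp,\bg$.
Let $\bs=(x_t(1),\dots,x_t(j-1),0,o(j+1),\dots,o(n))$, and put
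\[
a(i)=\Delta_{j,i}f_t(\bs),\qquad b(i)=\Delta_{j,i}f_t(\bx_t^{(j-1)})\qquad(i\in[k]).
\]
Both vectors are fixed by the conditioning.
We have $\ba\in A$ by assumption and $\ba\leq\bb$ by orthant submodularity.
With $i^*=o(j)$ and the convention $a(0)=b(0)=0$, we can write $D_t^{(j)}=a(i^*)-a(x_t(j))-c\,b(x_t(j))$.
Therefore, by~\eqref{eq:rule} and $\ba\leq\bb$,
\begin{equation}\label{eq:step}
\E_{t,j}D_t^{(j)}
=a(i^*)-\bp^\top\ba-c\,\bp^\top\bb
\leq c\bigl(w(i^*)b(i^*)-\bp^\top\bb\bigr)
=c\bigl(g(i^*)-\btheta^\top\bg\bigr).
\end{equation}
The last equality holds because the same $\bw$ rescales the probabilities and the gains.

By Lemma~\ref{lem:hedge}, for each $j$ the right side of~\eqref{eq:step} sums over $t$ to at most $2c\sqrt{2T\ln k}$ in every run.
Setting $M(\bo)=\sum_{t,j}\bigl(D_t^{(j)}-\E_{t,j}D_t^{(j)}\bigr)$, we obtain from~\eqref{eq:telescope} that
\[
\sum_tf_t(\bo)-(1+c)\sum_tf_t(\bx_t)\leq2cn\sqrt{2T\ln k}+M(\bo).
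\]
Now maximize over $\bo\in[k]^V$, a set that contains a maximizer of $\sum_tf_t$, and take expectations.
Lemma~\ref{lem:max} with $N=k^n$ and $m=nT$ gives $\E\max_{\bo}M(\bo)\leq n\sqrt{2T\ln k}$.
The expected regret is thus at most $\frac{1+2c}{1+c}\,n\sqrt{2T\ln k}\leq3n\sqrt{T\ln k}$.
\end{proof}

\begin{corollary}\label{cor:half}
For every $k\geq1$, online $k$-submodular maximization has a polynomial-time algorithm whose expected $1/2$-regret against an adaptive adversary is at most $3n\sqrt{T\ln\max\{k,2\}}$. In particular, it is $O(nk\sqrt T)$.
\end{corollary}
\begin{proof}
For $k\geq2$, combine Theorem~\ref{thm:main} with Lemma~\ref{lem:half}.

For $k=1$, the rewards are submodular functions $h_t:2^V\to[0,1]$, and we use a standard embedding (cf.~\cite{Ward2016}).
For $\bx\in\{0,1,2\}^V$, let $X_i=\{j:x(j)=i\}$ and $f_t(\bx)=\frac12\bigl(h_t(X_1)+h_t(V\setminus X_2)\bigr)$.
Submodularity of $h_t$ makes $f_t$ orthant submodular.
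It also makes $f_t$ pairwise monotone, because $X_1\subseteq V\setminus(X_2\cup\{j\})$ when $x(j)=0$.
Run the algorithm for $k=2$ on the functions $f_t$, and play the set $X_1$ or $V\setminus X_2$ of $\bx_t$ according to a fair coin.
The expected reward is $f_t(\bx_t)$, and $f_t(\bx)=h_t(X_1)$ for all $\bx\in[2]^V$, so the bound carries over.
\end{proof}

\section{Reweighting for monotone $k$-submodular functions}\label{sec:monotone}
The marginal vectors of a monotone function are nonnegative, which permits a smaller $c$.

\begin{lemma}\label{lem:monotone}
For $c=1-1/k$, the rule $w(i)=1/(c+\theta(i))$ is a $c$-reweighting for $\bbR^k_+$.
\end{lemma}
\begin{proof}
We have $0\leq w(i)\leq1/c\leq2$.
Concavity of $z\mapsto z/(c+z)$ gives $\sum_ip(i)\leq k\cdot\frac{1/k}{c+1/k}=1$.
For $\ba\geq\bfzero$, we have $a(i)-\bp^\top\ba\leq(1-p(i))a(i)=c\,w(i)a(i)$.
\end{proof}

\begin{theorem}\label{thm:monotone}
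For every $k\geq1$, online monotone $k$-submodular maximization has a polynomial-time algorithm whose expected $\frac{k}{2k-1}$-regret against an adaptive adversary is at most $3n\sqrt{T\ln k}$. In particular, it is $O(nk\sqrt T)$.
\end{theorem}
\begin{proof}
For $k\geq2$, combine Theorem~\ref{thm:main} with Lemma~\ref{lem:monotone}, noting that $\frac1{1+c}=\frac k{2k-1}$.
For $k=1$, selecting all of $V$ in every round has regret zero.
\end{proof}

\end{document}
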